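# The price of projecting "On/Off" constraints: lower bounds for branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract** Hijazi, Bonami, Cornuéjols and Ouorou describe the convex hull of an order preserving "on/off" constraint in two ways, with and without additional variables. The two descriptions give the same continuous relaxation. We show that they can be exponentially far apart once cuts are generated. Our lower bounds concern branch-and-cut with linear cuts and two-term disjunctions on the binary variables, which includes all split cuts and split branching.

The examples are bi-routing instances of the Delay Constrained Routing Problem with $O(n^2)$ paths of at most two arcs each. With the additional variables, $O(n^3)$ lift-and-project cuts prove optimality. If the additional variables of any fixed fraction of the paths are projected out, every proof of optimality has size $2^{\Omega(n)}$. If all are projected out, a proof of polynomial size certifies only an $O(n^{-1/2}\log^{5/2}n)$ fraction of the optimal value. Both bounds persist when up to $\sqrt n/2$ delay constraints at a time are convexified jointly. On sparse instances, projection raises the proof size from linear to exponential in the number of variables.

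**Keywords** mixed integer nonlinear programming, on/off constraints, extended formulations, branch-and-cut, lower bounds, delay constrained routing.

## 1 Introduction

An "on/off" constraint imposes a convex inequality $f(x)\le0$ when a binary variable $z$ equals 1. With bounds $0\le x\le u$, its feasible set is the union of

$$\Gamma_0=\{(x,0):0\le x\le u\},\qquad \Gamma_1=\{(x,1):0\le x\le u,\ f(x)\le0\}.$$

Hijazi, Bonami, Cornuéjols and Ouorou [14, Lemma 1] write $conv(\Gamma_0\cup\Gamma_1)$ as the projection of the closure of the set defined by

$$zf(y/z)\le0,\qquad x-(1-z)u\le y\le x,\qquad 0\le y\le zu,\qquad 0<z\le1. \tag{1}$$

Their main result [14, Theorem 2] eliminates $y$ when $f$ is monotone in each coordinate. In their experiments on the Delay Constrained Routing Problem [3], a model without $y$ is several times faster than the model based on (1). Such projections have since been found for larger classes of disjunctions [5,25].

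One known cost of projection is a large number of inequalities [7]. This cost vanishes when each "on/off" constraint has only two continuous variables. Projection then appears to be free, since the bound is unchanged and the model has fewer variables.

In this work, we show that even in this case projection can make branch-and-cut exponentially less effective. The loss cannot be repaired by better descriptions of single constraints, or of fairly large groups of constraints.

Section 2 defines the branch-and-cut proofs that we consider. They use linear cuts and two-term disjunctions on the binary variables. Section 3 introduces routing instances for which (1) has short proofs. Section 4 shows that, on the dense bi-routing instances, a short proof of optimality needs almost all the variables $y$. Section 5 shows that without them a short proof reaches only about the square root of the optimal value. This last bound also holds for mono-routing, if branching is on single variables.

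We write $\mathbf 1$ for the all-ones vector, $\chi_S$ for the incidence vector of a set $S$, and $\chi_i$ for a unit vector. Matchings are identified with their incidence vectors. A vertex set $S$ *covers* a matching if it contains an end of each of its edges. We often use $j!\ge(j/3)^j$.

## 2 Cuts before and after projection

A small example shows what the variables $y$ offer. Let $x\in[0,u]$ occur in two "on/off" constraints with $z_1+z_2\le1$, and let $y^1,y^2$ be its two copies in (1). The linear constraints of (1) allow $z_1=z_2=\frac12$ and $x=y^1=y^2=u/2$. However, $z_1=0$ forces $y^1=0$, and $z_1=1$ forces $y^2=0$. Hence

$$y^1+y^2\le x$$

is a lift-and-project cut [1]. It is also one of the product inequalities of Sherali and Adams [24]. We will add up many cuts of this kind, and show that their combined effect has no short derivation in the original variables.

Consider the minimization of a linear cost over a convex relaxation $R$, with binary variables $z$. A *disjunction* is a pair $(D_1,D_2)$ of polyhedra, defined by inequalities in $z$ only, such that every binary $z$ satisfies at least one of them.

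**Definition 1** A *proof of the bound $\beta$* is a finite tree of subproblems, starting from $R$. If $Q$ is the current subproblem, one may:

1. *cut*: intersect $Q$ with a closed halfspace that contains $Q\cap D_1$ and $Q\cap D_2$, for some disjunction;
2. *branch*: create the subproblems $Q\cap D_1$ and $Q\cap D_2$, for some disjunction;
3. *stop*, provided that the cost is at least $\beta$ on $Q$, which may be empty.

The *size* of the proof is the number of cuts plus the number of leaves.

Outer approximation, mixed integer rounding and split cuts are all allowed, with no restriction on rank or coefficients. A *lift-and-project cut* is a cut whose disjunction fixes one variable to 0 or 1.

**Connections to earlier works: theory** Bodur, Dash and Günlük [4] showed that split cuts can be stronger in an extended formulation than in its projection; see [18] for the conic case. Lower bounds on the size of cutting plane proofs were obtained by interpolation in [20], and extended to split cuts in [9]. For trees with general disjunctions, see [8,11].

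Products of variables are known to shorten proofs. Oliveira and Pudlák [19] used bipartite matching to separate Lovász–Schrijver proofs from cutting planes superpolynomially, and [12] separates an algebraic proof system from cutting planes exponentially. These results compare different inference rules. Here the rules and the projected relaxation are the same on both sides, and the only additional variables are those of (1).

## 3 Application: The Delay Constrained Routing Problem

### 3.1 Mathematical models

Each arc $e$ has a capacity $c_e$, a cost $w_e$ and a load bound $u_e<c_e$. Each commodity $k$ has a demand $v_k$, a delay guarantee $\alpha_k$ and a set $\mathcal P_k$ of candidate paths, at most $N$ of which may be active. The model of [14] minimizes $\sum_e w_ex_e$ subject to

$$\sum_{P\in\mathcal P_k}\phi_P\ge1,\qquad \sum_{P\in\mathcal P_k}z_P\le N\qquad\forall k, \tag{2}$$

$$\sum_k\ \sum_{P\in\mathcal P_k:\,e\in P}v_k\phi_P\le x_e\le u_e\qquad\forall e, \tag{3}$$

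$$0\le\phi_P\le z_P\le1\qquad\forall P, \tag{4}$$

$$\sum_{e\in P}\frac1{c_e-x_e}\le\alpha_k\ \text{ if } z_P=1\qquad\forall k,\ \forall P\in\mathcal P_k, \tag{5}$$

with $z$ binary. The cases $N=1$ and $N=2$ are called mono-routing and bi-routing. A *routing* is a feasible solution with equality in the first inequalities of (2) and (3).

**The instances $I_N(G)$.** Let $N\in\{1,2\}$, and let $G$ be a $d$-regular bipartite graph with sides $A$ and $B$ of size $n$. The network has three vertices: an origin, a hub and a destination.

- The elements of $A$ are parallel arcs from the origin to the hub. The elements of $B$ are parallel arcs from the hub to the destination. These $2n$ arcs are the *ports*.
- Each port has its own parallel *bypass* arc and a *background* commodity of demand 3. The two candidate paths of this commodity are the port and its bypass.
- Each $a\in A$ has a *transit* commodity of demand $6N$ from the origin to the destination. It has the two-arc path $ab$ for each edge $ab$ of $G$. If $N=2$, it also has a private *direct* arc as a candidate path.

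Ports have capacity 12 and all other arcs have capacity 8. Bypasses have cost 1 and all other arcs have cost 0. Every delay guarantee is $\frac12$. Accordingly, we take $u_e=c_e-2$.

**The extended model $(P_{red})$.** As in [14], replace (5) by

$$\sum_{e\in P}\frac{z_P^2}{z_Pc_e-y_e^P+(1-z_P)\epsilon}\le\alpha_kz_P,$$

$$x_e-(1-z_P)u_e\le y_e^P\le x_e,\qquad 0\le y^P_e\le z_Pu_e\qquad\forall e\in P. \tag{6}$$

Any $\epsilon\ge0$ may be used, with the closure taken when $\epsilon=0$.

**The projected model $(P_{hull})$.** Replace each constraint (5) by the complete description of its convex hull in [14, Theorem 2]. The relaxation of $(P_{hull})$ is the projection of that of $(P_{red})$ with $\epsilon=0$.

Our lower bounds apply to a much larger class of models. The *variables of port $i$* are the variables $x_e$ and $y_e^P$ of that port and its bypass, together with the variables $\phi_P,z_P$ of its background commodity. The remaining variables belong to no port.

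**Definition 2** A *formulation* has the variables $x,\phi,z$, and the variables $y^P$ for some set of *lifted* paths. Its relaxation is the intersection of finitely many closed convex sets, called its *constraints*. Each constraint must contain every routing, extended by $y^P_e=z_Px_e$. The formulation is *$q$-local* if each constraint involves the variables of at most $q$ ports.

The model $(P_{hull})$ is 2-local and has no lifted path. The same holds for the Big-M and projected models of [14]. A $q$-local formulation may in addition contain tightened bounds, the joint convex hull of any $q/2$ delay constraints, and the convex hull of the feasible values of all transit variables $\phi,z$. The number of constraints is not counted in the size of a proof.

**A family of points.** Let $s\in\mathbb R^{A\cup B}$, and let $\zeta$ be a convex combination of perfect matchings of $G$. Define the point $p(s,\zeta)$ as follows.

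- The path $ab$ has $z_{ab}=\zeta_{ab}$ and $\phi_{ab}=\zeta_{ab}/N$.
- Each direct arc has $z=1$, $\phi=\frac12$ and load 6.
- Port $i$ has load $9-s_i$, and its bypass has load $s_i$.
- The background commodity of $i$ sends the fraction $s_i/3$ on the bypass and the rest on the port. Its two variables $z$ equal 1 if $N=2$, and equal these fractions if $N=1$.

The map $p$ is affine, and the cost of $p(s,\zeta)$ is $\sum_i s_i$. The coordinate $s_i$ affects only the variables of port $i$. The delay on the path $ab$ is $\frac1{3+s_a}+\frac1{3+s_b}$. Since $\frac14+\frac14=\frac13+\frac16=\frac12$, the following hold for every perfect matching $\pi$.

**(R1)** If $N=2$ and $r_a+r_b>0$ for all $ab\in\pi$, then $p(\mathbf 1+\tau r,\pi)$ is a routing for all small $\tau\ge0$.

**(R2)** If $S$ covers $\pi$, then $p(3\chi_S,\pi)$ is a routing.

### 3.2 A short proof in the extended model

**Theorem 1** *On $I_N(G)$, the model $(P_{red})$ has a proof of the bound $2n$ with at most $(d+2)^2n$ lift-and-project cuts and no branching. The optimal value is $2n$ if $N=2$, and $3n$ if $N=1$.*

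*Proof* In this proof $P$ and $P'$ denote two-arc paths. Put $F_P=6N\phi_P$. For a port $i\in P$, put $t_i=10-x_i$ and $t_i^P=10z_P-y_i^P$. By (6), $0\le t_i^P\le t_i$. Moreover, $t_i^P=0$ if $z_P=0$, and $t_i^P=t_i$ if $z_P=1$.

1. Suppose $N=2$. If the direct path of $a$ has $z=0$, then $x_a\ge12$, which is infeasible. So $n$ cuts fix these variables to 1. A direct arc carries at most 6 units. For both values of $N$ we therefore have
$$\sum_b z_{ab}\le1,\qquad \sum_bF_{ab}\ge6\qquad\forall a\in A.$$

2. Since $F_P\le12z_P$, we have $\sum_b2z_{ab}\ge1$. Lower the coefficients from 2 to 1, one at a time. Each new inequality coincides with the previous one when the variable concerned is 0, and is trivial when it is 1. After $dn$ cuts, $\sum_bz_{ab}\ge1$ for all $a$.

3. Add the $dn$ cuts $F_P\ge6z_P$. When $z_P=1$, this follows from Step 1, because the other two-arc paths of the commodity carry no flow.

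4. For each ordered pair of distinct paths $P,P'$ through a port $b\in B$, add $z_P+3z_{P'}\le3$. This is clear when $z_P=0$. When $z_P=1$, Step 3 gives $6+6z_{P'}\le x_b\le10$. There are $d(d-1)n$ such cuts. Now, at every port, fixing one two-arc path to 1 forces the others to 0.

5. Let $P_1,\dots,P_d$ be the two-arc paths through port $i$. For $j=1,\dots,d$, add
$$t_i^{P_1}+\dots+t_i^{P_j}\le t_i.$$
When $z_{P_j}=0$, this is the previous inequality, or $t_i\ge0$ if $j=1$. When $z_{P_j}=1$, the other terms vanish. There are $2dn$ such cuts.

6. For $P=ab$, add $t_a^P+t_b^P\ge4z_P$. When $z_P=1$, the delay constraint reads $\frac1{2+t_a}+\frac1{2+t_b}\le\frac12$, and convexity gives $t_a+t_b\ge4$. There are $dn$ such cuts.

The total is at most $(d^2+4d+1)n$ cuts. Steps 2, 5 and 6 give $\sum_it_i\ge4n$. By (2) and (3), the load on the bypass of $i$ is at least

$$3+\sum_{P\ni i}F_P-x_i=\sum_{P\ni i}F_P+t_i-7.$$

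Summing over the ports, the cost is at least $12n+4n-14n=2n$.

For $N=2$, the routing $p(\mathbf 1,\pi)$ attains this bound. For $N=1$, the active transit paths form a perfect matching. On each of them some background commodity must use its bypass, as the delay would otherwise be at least $\frac23$. The cost is thus at least $3n$, and $p(3\chi_A,\pi)$ attains this value. ∎

## 4 Proving optimality after projection

Throughout this section $N=2$. We show that each step of a proof can settle only matchings that all respect one balanced partition of the ports.

**Lemma 1** *Let:*

- *$Y_0$ be a set of $2k$ ports, $k\ge1$,*
- *$R$ be the relaxation of a $q$-local formulation of $I_2(G)$, with $q\le4k/3$,*
- *$\Pi_0$ be a set of perfect matchings of $G$ that agree on the lifted paths and have no edge leaving $Y_0$.*

*If $R$ has a proof of the bound $2n$ of size $L$, then $\Pi_0$ can be partitioned into at most $2L$ classes with the following property. For each class there is a set $Y\subseteq Y_0$, with $2k/3\le|Y|\le4k/3$, such that no matching of the class has an edge leaving $Y$.*

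*Proof* For $\zeta\in conv(\Pi_0)$, extend $p(s,\zeta)$ by $y_e^P=z_Px_e$. The variables $z_P$ of the lifted paths are constant, so $p$ is still affine. For an affine function $g$, write

$$g(p(s,\zeta))=\lambda^g\cdot s+\gamma^g(\zeta).$$

Call the inequality $g\ge0$ *wide* if $\lambda^g$ has at least $2k/3$ nonzero coordinates in $Y_0$. Call it *tight for $\pi$* if $g(p(\mathbf 1,\pi))=0$.

*The classes.* The $z$-part of $p(s,\pi)$ does not depend on $s$. For each $\pi\in\Pi_0$, choose a root-to-leaf path whose branching conditions this $z$-part satisfies. List the cuts along this path in order, followed by the inequality "cost $\ge2n$" of the leaf. By induction, every listed inequality holds at every routing of the form $p(s,\pi)$.

Suppose that a listed inequality $g\ge0$ is tight for $\pi$. By (R1) and continuity, $\lambda^g\cdot r\ge0$ whenever $r_a+r_b\ge0$ for all $ab\in\pi$. Taking $r=\chi_i$ and $r=\pm(\chi_a-\chi_b)$ gives

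$$\lambda^g\ge0,\qquad \lambda^g_a=\lambda^g_b\quad\forall ab\in\pi. \tag{7}$$

The last listed inequality is wide and tight for $\pi$. Assign $\pi$ to a pair $(g,D)$, where $g$ is the first listed inequality with both properties, and $D$ is a term of its disjunction that $p(\mathbf 1,\pi)$ satisfies. For the inequality of a leaf, $D$ is the whole space. Inequalities are distinguished by their position in the tree. This defines at most $2L$ classes.

*The components of a class.* Let $\Pi$ be a nonempty class, with pair $(g,D)$. Let $H$ be the graph on $Y_0$ formed by the edges of the matchings in $\Pi$. We claim that every component of $H$ has at most $4k/3$ vertices.

Suppose that a component $X$ is larger. Since $g$ is wide, (7) gives a port $i\in X$ with $\lambda_i^g>0$. Choose $\omega>0$ so small that $r=\omega\mathbf 1-\chi_i$ satisfies $\lambda^g\cdot r<0$. Let $\bar\zeta$ be the average of $\Pi$, and put

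$$p_\tau=p(\mathbf 1+\tau r,\bar\zeta).$$

Then $g(p_\tau)<0$ for all $\tau>0$. We show that, for small $\tau$, the point $p_\tau$ satisfies everything from which $g\ge0$ was derived on $D$.

1. *The term $D$ and the branching conditions.* These are convex, involve only $z$, and hold for every $\pi\in\Pi$.

2. *An earlier cut $g'\ge0$.* If $g'(p_0)>0$, the cut holds for small $\tau$. Otherwise it is tight for every $\pi\in\Pi$. By (7), $\lambda^{g'}$ is then nonnegative and constant on $X$. It is not wide, by the choice of $g$, so this constant is 0. Hence $\lambda^{g'}\cdot r\ge0$.

3. *A constraint $K$, involving a set $W$ of at most $q$ ports.* Since $p_0\in K$, the set
$$C=\{r':p(\mathbf 1+\tau r',\bar\zeta)\in K\text{ for all small }\tau>0\}$$
is a convex cone. It contains $\pm\chi_j$ for $j\notin W$.

   It also contains every $r'$ that satisfies the hypothesis of (R1) for at least one $\pi\in\Pi$. Indeed, $p(\mathbf 1+\tau r',\bar\zeta)$ is the average of the routing $p(\mathbf 1+\tau|\Pi|r',\pi)$ and the routings $p(\mathbf 1,\pi')$, $\pi'\in\Pi\setminus\{\pi\}$.

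   Since $|X|>q$, there is a path $i=i_0,\dots,i_l$ in $H$ with $i_l\notin W$, where possibly $l=0$. With $\omega'=\omega/(l+1)$,
$$r=\omega'\mathbf 1+(-\chi_{i_l})+\sum_{j=1}^l\big(\omega'\mathbf 1+\chi_{i_j}-\chi_{i_{j-1}}\big).$$
   The first two terms belong to $C$. So does the $j$th term of the sum, by using a matching of $\Pi$ that contains the edge $i_{j-1}i_j$. Thus $r\in C$.

There are finitely many conditions, so some $\tau>0$ satisfies all of them. This contradicts the derivation of $g\ge0$ and proves the claim.

If some component has at least $2k/3$ vertices, take it as $Y$. Otherwise, add components together until their union first has at least $2k/3$ vertices. ∎

We first apply the lemma to a partial projection.

**Theorem 2** *Let $0<\delta\le1$. Consider a $q$-local formulation of $I_2(K_{n,n})$, with $q\le\delta^3n/36$, in which at least $\delta n^2$ of the $n^2$ two-arc paths are not lifted. Every proof of the optimal bound $2n$ has size at least*

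$$2^{\delta^3n/288-1}.$$

*Proof* Let $G'$ be the bipartite graph of the two-arc paths that are not lifted. For $U\subseteq A$ and $V\subseteq B$ of equal size, let $M(U,V)$ be the number of perfect matchings between $U$ and $V$ in $G'$.

Put $j=\lceil\delta n/4\rceil$. Fewer than $j$ edges meet at most $\delta n^2/2$ edges. Hence $G'$ has at least $(\delta n^2/2)^j/j!$ matchings of size $j$. They have at most $(n^j/j!)^2$ different vertex sets. So some pair of sets of size $j$ has $M(U,V)\ge(\delta/2)^jj!$.

Now choose $U,V$, of any common size $k\ge1$, to maximize

$$\theta=\big(M(U,V)/\sqrt{k!}\big)^{1/k}.$$

The pair just found gives $\theta\ge\frac\delta2\sqrt{j/3}$. Since $M(U,V)\le k!$, we also have $\theta\le\sqrt k$. Therefore $k\ge\delta^3n/48$, and $q\le4k/3$.

Let $Y_0=U\cup V$. Form $\Pi_0$ by completing each of the $M(U,V)$ matchings with one fixed perfect matching of the other ports. Lemma 1 applies. The set $Y$ of a nonempty class has the same number $l$ of ports on each side, with $k/3\le l\le2k/3$. By the maximality of $\theta$, the class has at most

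$$\theta^k\sqrt{l!\,(k-l)!}=|\Pi_0|\binom kl^{-1/2}\le|\Pi_0|\,2^{-k/6}$$

members. Thus $2L\ge2^{k/6}$. ∎

**Corollary 1** *Suppose that a model of $I_2(K_{n,n})$ is obtained from $(P_{red})$ by projecting out the variables $y^P$ of some paths, and that it has a proof of optimality of size polynomial in $n$. Then only $O(n^{5/3}\log^{1/3}n)$ of the $n^2+5n$ paths have been projected.*

*Proof* The model is 2-local. If $\delta n^2$ two-arc paths have been projected, then either $\delta^3n<72$ or Theorem 2 applies. In both cases $\delta^3n=O(\log n)$. ∎

On sparse graphs, the lower bound becomes exponential in the number of variables. We recall three known results.

- For every $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$ [17].
- A $d$-regular bipartite graph has at least $d^nn!/n^n$ perfect matchings (Egorychev and Falikman, see [16]).
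- A bipartite graph with positive degrees $d_a$, $a\in A$, has at most $\prod_a(d_a!)^{1/d_a}$ perfect matchings (Brégman, see [16]).

**Theorem 3** *For infinitely many $n$ there is an instance $I_2(G)$ with $O(n)$ arcs and paths such that:*

1. *$(P_{red})$ has a proof of optimality with $O(n)$ lift-and-project cuts and no branching;*
2. *in every $n$-local formulation without lifted paths, including $(P_{hull})$, every proof of optimality has size at least $\frac12(1.1)^n$.*

*Proof* Take $d=400$ and a graph $G$ as in [17], so that the second singular value is at most $d/10$. Part 1 follows from Theorem 1.

Apply Lemma 1 with all ports and all perfect matchings. Let $Y$ have $\vartheta n$ ports on each side, with $\frac13\le\vartheta\le\frac23$. By the expander mixing inequality, $Y$ spans at most $d\vartheta^2n+\frac d{10}\vartheta(1-\vartheta)n$ edges. The number of edges leaving $Y$ is therefore at least

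$$2\cdot\tfrac9{10}\,d\,\vartheta(1-\vartheta)n\ge0.4\,dn.$$

Delete these edges. By Brégman's bound, the inequality $(j!)^{1/j}\le(j+1)/2$ and the inequality of arithmetic and geometric means, at most $((0.6d+1)/2)^n=(120.5)^n$ perfect matchings remain. On the other hand, $G$ has at least $(400/3)^n$ perfect matchings. The ratio exceeds $(1.1)^n$. ∎

Complete enumeration gives $(P_{hull})$ a proof of size $2^{O(n)}$ on these instances. Part 2 is thus best possible up to the base of the exponential.

**Connections to earlier works: counting** Counting the matchings that respect a balanced partition is in the spirit of the lower bound of Jerrum and Snir [15] for monotone computation of the permanent. Lemma 1 extracts such a partition from a branch-and-cut proof.

## 5 Proving weaker bounds after projection

The bounds of Section 4 concern exact optimality. We now show that a tolerance, however generous, does not restore polynomial size. In this section $G=K_{n,n}$ with $n\ge4$.

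We use the following form of the spread lemma, due to Rao [21] and stated in [2, Theorem 3]. A family of $l$-element sets is *$\kappa$-spread* if every nonempty set $T$ lies in at most $\kappa^{l-|T|}$ of its members. A *$\rho$-random* set contains each element independently with probability $\rho$.

**Theorem 4 ([21,2])** *There is a constant $C_0\ge1$ with the following property. Let $0<\rho,\eta\le\frac12$ and $\kappa\ge C_0\rho^{-1}\ln(l/\eta)$. If a $\kappa$-spread family of $l$-element sets has at least $\kappa^l$ members, then a $\rho$-random set contains one of them with probability at least $1-\eta$.*

The cited statement assumes $l\ge2$. The case $l=1$ follows from $(1-\rho)^\kappa\le\eta$.

Let $\mu$ be the distribution of a $\rho$-random set of ports, and let $Cov(M)$ be the family of sets that cover a matching $M$. The next lemma adapts the matching sunflower lemma of [6], and its proof, to vertex covers.

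**Lemma 2** *Let $j\ge1$, $0<\rho,\eta\le\frac12$ and $\kappa\ge C_0\rho^{-1}\ln(2j/\eta)$. For every family of at least $(3j\kappa^2)^j$ matchings of size $j$, there are a nonempty subfamily $\mathcal M$ and a matching $M_0$, properly contained in every member of $\mathcal M$, such that*

$$\mu\Big(Cov(M_0)\setminus\bigcup_{M\in\mathcal M}Cov(M)\Big)\le\eta.$$

*Proof* Colour the ports uniformly at random with $j$ colours. Keep a matching if each of its edges is monochromatic and its edges have distinct colours. This has probability $j!/j^{2j}\ge(3j)^{-j}$, so some colouring keeps at least $\kappa^{2j}$ matchings. A kept matching $M$ is determined by its vertex set $V(M)$.

Let $Y$ be maximal among the sets with $|Y|<2j$ that lie in at least $\kappa^{2j-|Y|}$ of these vertex sets. The empty set qualifies, so $Y$ exists. Let $\mathcal M$ consist of the kept matchings with $Y\subseteq V(M)$. By maximality, the sets $V(M)\setminus Y$, $M\in\mathcal M$, form a $\kappa$-spread family. By Theorem 4, a $\rho$-random set contains one of them with probability at least $1-\eta$.

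Let $M_0$ consist of the pairs of equally coloured ports in $Y$. It is a proper subset of each $M\in\mathcal M$, and every edge of $M\setminus M_0$ has an end outside $Y$. Hence a set that covers $M_0$ and contains $V(M)\setminus Y$ covers $M$. ∎

We next consider pairs $(\pi,S)$, where $\pi$ is a perfect matching and $S$ is a set of ports.

**Definition 3** A set $T$ of pairs is a *triangle* if its sections $T(\pi)=\{S:(\pi,S)\in T\}$ are totally ordered by inclusion. A triangle is *elementary* if there is a set $W$ of at most $\sqrt n$ ports such that, for every $(\pi,S)\in T$, some edge of $\pi$ has both ends in $W\setminus S$. A *derivation* is a sequence of triangles, each of which is elementary or is contained in the union of at most two earlier ones.

**Lemma 3** *Let $T_1,\dots,T_m$ be a derivation in which $T_m$ contains every pair with $|S|<\sigma$. Then*

$$\sigma=O\big(\sqrt n\,\log^{3/2}(4m)\,\log n\big).$$

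*Proof* Set

$$h=\lceil\log_2(4m)\rceil,\qquad \eta_j=\frac{(2n^2)^{-j}}{8m},\qquad \kappa=\sqrt{\frac n{72h}},\qquad \rho=\frac{C_0}\kappa\ln\frac{4h}{\eta_{2h}}.$$

Since $\rho n=O(\sqrt n\,h^{3/2}\log n)$, it suffices to prove $\sigma\le4\rho n$. No triangle of a derivation contains a pair with $S=A\cup B$, so $\sigma\le2n$. We may thus assume $\rho\le\frac12$.

*Discarding sets.* Let $X_0$ be the family of all sets of ports. Suppose that $X_{t-1}$ is defined. For each matching $M$ with $|M|\le2h$, let $U_t(M)$ be the largest member $U$ of the chain formed by $\emptyset$ and the sections of $T_t$ such that

$$\mu\big(X_{t-1}\cap Cov(M)\cap U\big)\le\eta_{|M|}.$$

Obtain $X_t$ from $X_{t-1}$ by removing $Cov(M)\cap U_t(M)$ for all these $M$. The removed measure is at most $\sum_jn^{2j}\eta_j\le1/(4m)$. Hence $\mu(X_m)\ge\frac34$.

*Critical matchings.* Call a matching $M$ with $|M|\le2h$ *$t$-critical* if $U_t(M')\subsetneq U_t(M)$ for every $M'\subsetneq M$. We claim that, for $1\le j\le2h$, there are fewer than $(3j\kappa^2)^j$ $t$-critical matchings of size $j$.

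Otherwise, apply Lemma 2 to them with $\eta=\eta_{2h}$. Let $U$ be the smallest of the families $U_t(M)$, $M\in\mathcal M$, and let $j_0=|M_0|<j$. Since $|\mathcal M|\le n^{2(j-j_0)}$,

$$\mu\big(X_{t-1}\cap Cov(M_0)\cap U\big)\le\eta_{2h}+n^{2(j-j_0)}\eta_j\le\eta_{j_0}.$$

Thus $U\subseteq U_t(M_0)$. This contradicts the criticality of a member $M$ with $U_t(M)=U$.

*Choosing $\pi$.* A uniformly random perfect matching contains a given matching of size $j$ with probability $(n-j)!/n!\le(3/n)^j$. By the claim, it contains a $t$-critical matching of size $j\ge1$ with probability at most $(9j\kappa^2/n)^j\le4^{-j}$.

A set of at most $\sqrt n$ ports spans at most $n/4$ edges. The probability that $\pi$ contains at least $2h$ of them is at most $(3/4)^{2h}/(2h)!\le2^{-h}$.

Consequently, the following three conditions fail with probabilities at most $\frac14$, $\frac14$ and $\frac13$:

1. for every $t$, each $t$-critical matching contained in $\pi$ has at most $h$ edges;
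2. for every elementary $T_t$, at most $2h$ edges of $\pi$ lie inside its set $W$;
3. $\pi$ contains no nonempty $m$-critical matching.

Fix a perfect matching $\pi$ that satisfies all three.

*Induction.* We construct $t$-critical matchings $M_t\subseteq\pi$ such that

$$X_t\cap Cov(M_t)\cap T_t(\pi)=\emptyset. \tag{8}$$

If $T_t$ is elementary, let $M$ be the set of edges of $\pi$ inside $W$. Otherwise $T_t\subseteq T_{t'}\cup T_{t''}$ with $t',t''<t$, and we let $M=M_{t'}\cup M_{t''}$. In both cases $|M|\le2h$, by Conditions 1 and 2, and

$$X_{t-1}\cap Cov(M)\cap T_t(\pi)=\emptyset.$$

Therefore $T_t(\pi)\subseteq U_t(M)$. Let $M_t$ be a minimal subset of $M$ with $T_t(\pi)\subseteq U_t(M_t)$. Since the sections form a chain, $M_t$ is $t$-critical. The definition of $X_t$ gives (8).

By Condition 3, $M_m=\emptyset$. Thus (8) shows that every $S\in X_m$ has $|S|\ge\sigma$. The mean of $|S|$ under $\mu$ is $2\rho n$, so $\frac34\sigma\le2\rho n$. ∎

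**Theorem 5** *Consider a $\sqrt n$-local formulation of $I_N(K_{n,n})$ without lifted paths, and a proof of the bound $\beta$ of size $L$. If $N=1$, assume that branching is on single variables; cuts may still use any disjunction. Then*

$$\beta\le C\sqrt n\,\log^{3/2}(nL)\,\log n,$$

*where $C$ is an absolute constant.*

*Proof* Associate with each pair $(\pi,S)$ the point $p(3\chi_S,\pi)$. Its $z$-part is binary and its cost is $3|S|$. For an affine function $g$, let $[g<0]$ be the set of pairs at whose points $g$ is negative. The value of $g$ is a function of $S$ plus a function of $\pi$, so $[g<0]$ is a triangle.

Suppose that $g\ge0$ on a constraint $K$ of the formulation, and let $W$ be the set of ports that $K$ involves. If $S$ covers the edges of $\pi$ inside $W$, then adding to $S$ all ports outside $W$ gives a cover of $\pi$. By (R2), the resulting point lies in $K$. The change does not affect the variables of $K$, so the point of $(\pi,S)$ also lies in $K$. Hence $[g<0]$ is elementary.

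For a node $\nu$ of the tree, let $\Omega_\nu$ be the set of pairs with $3|S|<\beta$ whose points satisfy the branching conditions of $\nu$. This is a Cartesian product. Indeed, for $N=2$ the vector $z$ depends only on $\pi$, and for $N=1$ each coordinate of $z$ depends only on $\pi$ or only on $S$. So $\Omega_\nu$ is a triangle, as is its intersection with any triangle.

We build a derivation that contains every $\Omega_\nu$, and also $\Omega_\nu\cap[g<0]$ for every cut $g\ge0$ added at $\nu$. The cuts are treated in order from the root.

*The basic step.* Let $Z\subseteq\Omega_\nu$, and let $\hat Z$ be the convex hull of its points. Suppose that no point of $\hat Z$ satisfies all the constraints and all the cuts currently available at $\nu$. We append $O(n^2)$ triangles, the last of which contains $Z$. The empty triangle is elementary, so assume $Z\ne\emptyset$.

There are $O(n^2)$ variables. By Helly's theorem, $\hat Z$ misses the intersection of some $l=O(n^2)$ of these constraints and cuts, say $K_1,\dots,K_l$. Let $\xi^*$ minimize $\sum_j dist(\xi,K_j)^2$ over $\hat Z$, and let $\xi_j$ be the point of $K_j$ nearest to $\xi^*$. The affine function

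$$g_j(\xi)=(\xi_j-\xi^*)\cdot(\xi-\xi_j)$$

is nonnegative on $K_j$. The optimality of $\xi^*$ gives

$$\sum_jg_j(\xi)\le-\sum_j\|\xi_j-\xi^*\|^2<0\qquad\forall\xi\in\hat Z.$$

Append the triangles $\Omega_\nu\cap[g_j<0]$. Each is elementary or is contained in the triangle of an earlier cut. Then append $\Omega_\nu\cap[g_1+\dots+g_j<0]$ for $j=2,\dots,l$. Each is contained in the union of two earlier triangles, and the last triangle appended contains $Z$.

*Cuts.* Let $g\ge0$ be a cut at $\nu$ with disjunction $(D_1,D_2)$. For $i=1,2$, let $Z_i$ consist of the pairs of $\Omega_\nu\cap[g<0]$ whose points lie in $D_i$. Every point of $\hat Z_i$ satisfies $D_i$ and the branching conditions, and violates the cut. The basic step therefore applies to $Z_1$ and $Z_2$. We may then append $\Omega_\nu\cap[g<0]=Z_1\cup Z_2$.

*Leaves and branchings.* At a leaf $\nu$, the basic step applies to $Z=\Omega_\nu$, because $\hat Z$ satisfies the branching conditions and has cost below $\beta$. We may then append $\Omega_\nu$. At an internal node, $\Omega_\nu$ is the union of the sets of its two children. We append these sets from the leaves upwards.

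The derivation has length $O(n^2L)$ and ends with the set of all pairs with $|S|<\beta/3$. Lemma 3 completes the proof. ∎

**Corollary 2** *Under the assumptions of Theorem 5, a proof of polynomial size establishes only a bound $O(\sqrt n\log^{5/2}n)$. A proof of any fixed positive fraction of the optimal value has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$. On the same instance, $(P_{red})$ reaches the bound $2n$ with $O(n^3)$ lift-and-project cuts.*

*Proof* Combine Theorems 1 and 5. ∎

**Connections to earlier works: approximation** Lemma 3 follows the approximation method of Razborov [23], which was extended to real-valued gates in [20,13]. Triangles come from [10]. Cavalar, Göös, Riazanov, Sofronova and Sokolov [6] proved the first $2^{n^{\Omega(1)}}$ lower bound for monotone Boolean circuits that detect perfect matchings, and Rao [22] improved it to $2^{\Omega(\sqrt n)}$. We claim no improvement for circuits. The version proved here handles real-valued inequalities, very small vertex covers and constraints on many ports, all of which Theorem 5 needs.

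## 6 Conclusion

The projection in [14] preserves the continuous relaxation, but it can destroy every short branch-and-cut proof. On our dense bi-routing instances, a proof of optimality of polynomial size needs all but a vanishing fraction of the additional variables of (1). Without any of them, polynomial effort leaves almost the entire gap open, even when many constraints are convexified together.

These are worst-case results and do not conflict with the experiments of [14]. They do not cover nonlinear cuts generated during the search, branching on continuous variables, or reductions based on symmetry. We also do not know whether the bound of Theorem 5 is attained.
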